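\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mV}{\mathcal V}
\newcommand{\mU}{\mathcal U}
\newcommand{\mA}{\mathcal A}
\newcommand{\mR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Nonlocal Approximation of Optimal Control Problems for Conservation Laws: Singular Limits for Monotone Kernels and Convergence Rates for Uniformly Concave Fluxes}
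\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control problems governed by a nonlocal conservation law, with a nonincreasing velocity and a bounded nonincreasing one-sided kernel, are compared with their local counterparts as the nonlocal reach $\eta$ tends to zero. First, for objectives that depend continuously on the nonlocal term, accumulation points of nonlocal optimizers are shown to solve the local problem. This requires neither total variation bounds nor convexity of the kernel, and weak-$*$ accumulation points suffice if the fluxes have no affine part. Next, for uniformly concave fluxes, kernels with bounded first moment, and quadratic final-time tracking of a $BV$ target on a bounded interval, the optimal values are shown to converge with order $\eta\log(1/\eta)$. If, in addition, the velocity is fixed and the control cost is a Tikhonov term, the optimal initial data converge in $L^1_{\loc}$ with order $(\eta\log(1/\eta))^{1/2}$. This always holds for affine velocities, and otherwise it holds for almost every reference density in the Tikhonov term. Finally, examples show that the first order is exact and that the exponent $1/2$ in the second cannot be raised uniformly in the target.
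\end{abstract}

\noindent\textbf{Key words.} nonlocal conservation laws, optimal control, singular limit, convergence rates, attainable set

\noindent\textbf{MSC codes.} 49J20, 49K40, 35L65

\tableofcontents

\section{Introduction}
The nonlocal conservation law
\begin{equation}\label{eq:nl}
\partial_t q_\eta+\partial_x\big(V(W_\eta)q_\eta\big)=0,\qquad
W_\eta(t,x)=\frac1\eta\int_x^\infty\gamma\Big(\frac{y-x}{\eta}\Big)q_\eta(t,y)\dd y,\qquad q_\eta(0,\cdot)=q_0,
\end{equation}
describes traffic in which drivers react to an average of the density ahead of them. If $V$ and $\gamma$ are nonincreasing, weak solutions exist, are unique, and obey a maximum principle \cite{KP17,CDKP,CCMS}. As $\eta\to0$, one expects to recover the entropy solution of
\begin{equation}\label{eq:loc}
\partial_t q+\partial_x f(q)=0,\qquad f(\rho):=\rho V(\rho),\qquad q(0,\cdot)=q_0 .
\end{equation}
This singular limit was proposed in \cite{ACT}. For data of bounded variation it was established for the exponential kernel in \cite{BS,CCDKP}, and for convex kernels, with an $L^1$ error of order $\sqrt\eta$, in \cite{CCMS}. Coclite, De Nitti, and Huang \cite{CDH} treated data in $L^1\cap L^\infty$ and fluxes without affine parts, for strictly monotone kernels and, if $V(\rho)=1-\rho$, for the piecewise constant kernel. Keimer and Pflug \cite{KP26} obtained weak-$*$ convergence for all monotone kernels by passing to primitives, together with an error bound for the primitives when the flux is convex or concave.

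Much less is known about the associated control problems
\begin{equation}\label{eq:problems}
m_\eta:=\inf J(W_\eta,q_0,V)\qquad\text{and}\qquad m_0:=\inf J(q,q_0,V).
\end{equation}
Friedrich, Herty, and Nocita \cite{FHN} proved that minimizers with respect to $q_0$ converge along subsequences, under a uniform total variation or one-sided Lipschitz bound and for restricted kernels. Keimer, Pflug, and Rodestock \cite[Theorem~3.4]{KPR} optimized over $q_0$ and $V$ together. They showed that accumulation points of nonlocal optimizers solve the local problem, provided that the initial data obey a uniform $TV$ bound and that the kernel is convex with finite first moment. In \cite[Section~5]{KPR} they ask whether the $TV$ bound can be removed, and how fast the optimizers converge. As they point out, an error estimate for the states does not answer the second question.

We address both questions. Theorem~\ref{thm:general} gives the conclusion of \cite[Theorem~3.4]{KPR} without the $TV$ bound, the convexity, and the moment condition, and it allows the kernel to be a control as well. If the fluxes have no affine part, the theorem applies to weak-$*$ accumulation points, whose existence follows from the box constraint on $q_0$ alone.

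Our main results concern the speed of convergence. They require $f''\le-\kappa<0$, kernels with bounded first moment, and an objective whose basic form is
\[
\|W_\eta(T,\cdot)-q_d\|_{L^2(I)}^2+\alpha\|q_0-\bar q\|_{L^2(\R)}^2 .
\]
Here $I$ is a bounded interval, $q_d\in BV(I)$, $\alpha\ge0$, and $\bar q$ is a constant. If $V$ is affine or the kernel is exponential, $q_\eta$ may be tracked in place of $W_\eta$. Theorem~\ref{thm:values} states that
\begin{equation}\label{eq:intro1}
|m_\eta-m_0|\le C\eta\log(1/\eta),
\end{equation}
also when $V$ and $\gamma$ are controls. It also shows that a nonlocal optimizer is optimal for the local problem up to an error of this order. For fixed $V$ and $\alpha>0$, Theorem~\ref{thm:optimizers} states that the local optimizer $q_0^*$ is unique and that all nonlocal optimizers satisfy
\begin{equation}\label{eq:intro2}
\|q_{0,\eta}^*-q_0^*\|_{L^1(I')}\le C\sqrt{\eta\log(1/\eta)}
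\end{equation}
on bounded intervals $I'$. This holds for every $\bar q$ if $V$ is affine, and for almost every $\bar q$ otherwise. No second-order optimality condition and no regularity of the optimizers are assumed. In Section~\ref{sec:examples} we show that \eqref{eq:intro1} is sharp, logarithm included. We also show that the exponent $1/2$ in \eqref{eq:intro2} is the best one that holds uniformly for targets in a ball of $BV(I)$.

The proofs of the rates use the Hamilton--Jacobi formulation and comparison principle of \cite{KP26}. They also use backward solutions of \eqref{eq:loc}, a tool from inverse design \cite{BCJS,CP,EZ}. The key observation is that every control can be replaced, at no additional cost, by one whose local solution conserves $\|q(t,\cdot)-\bar q\|_{L^2}$. For such a control, a weak error estimate implies a strong one.

\section{Estimates for the state equation that are uniform in $q_0$, $V$, $\gamma$}
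We begin with the admissible sets and the problems to be compared.

\begin{assumption}[$\mQ$, $\mV$, and $\Gamma$]\label{ass:sets}
The constants $T,M,L,C_\Gamma>0$ are fixed, and
\[
\mQ:=\{q_0\in L^\infty(\R):0\le q_0\le M\},\qquad
\mV:=\{V\in W^{1,\infty}([0,M]):|V|\le L,\ -L\le V'\le0\}.
\]
The set $\Gamma$ is a nonempty set of nonincreasing functions $\gamma:(0,\infty)\to[0,C_\Gamma]$ with integral one, and $\sup_{\gamma\in\Gamma}\int_R^\infty\gamma\to0$ as $R\to\infty$.
\end{assumption}

This assumption is in force throughout. Any single bounded nonincreasing kernel of mass one is an admissible choice of $\Gamma$. All fluxes have Lipschitz constant at most $\Lambda:=L(1+M)$.

\begin{definition}[the nonlocal and the local problem]\label{def:problems}
Given a nonempty set $\mU\subseteq\mQ\times\mV$ and an objective $J$, let
\[
J_\eta(q_0,V,\gamma):=J(W_\eta,q_0,V),\quad J_0(q_0,V):=J(q,q_0,V),\quad m_\eta:=\inf_{\mU\times\Gamma}J_\eta,\quad m_0:=\inf_{\mU}J_0,
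\]
where $W_\eta$ is given by \eqref{eq:nl} and $q$ is the entropy solution of \eqref{eq:loc}. A control in $\mU\times\Gamma$ is \emph{$\delta$-optimal} for $J_\eta$ if its cost is at most $m_\eta+\delta$. A \emph{local optimizer} is a global minimizer of $J_0$ on $\mU$.
\end{definition}

Exact nonlocal optimizers, whose existence is studied in \cite[Section~2]{KPR}, correspond to $\delta=0$.

We write $\gamma_\eta(z):=\eta^{-1}\gamma(z/\eta)$ and $Kh(x):=\int_0^\infty\gamma_\eta(z)h(x+z)\dd z$, so that $W_\eta=Kq_\eta$. Let $\mu_\eta:=-\gamma_\eta'$ be the nonnegative measure on $(0,\infty)$ with $\gamma_\eta(z)=\mu_\eta((z,\infty))$ a.e. Its mass is at most $C_\Gamma/\eta$, and $\int z\dd\mu_\eta=1$. By Fubini's theorem, if $h\in L^\infty(\R)$ has the primitive $H$, then
\begin{equation}\label{eq:K}
Kh(x)=\int\big(H(x+z)-H(x)\big)\dd\mu_\eta(z),\qquad
\partial_xKh(x)=\int\big(h(x+z)-h(x)\big)\dd\mu_\eta(z)\quad\text{a.e.}
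\end{equation}

\begin{theorem}[well-posedness; \cite{KP17,CDKP}, {\cite[Proposition~2.1]{CCMS}}]
For $(q_0,V,\gamma)\in\mQ\times\mV\times\Gamma$ and $\eta>0$, problem \eqref{eq:nl} has a unique bounded weak solution $q_\eta\in C([0,\infty);L^1_{\loc}(\R))$. It satisfies $0\le q_\eta\le M$.
\end{theorem}

Set $v:=V(W_\eta)$. From \eqref{eq:K} and $\partial_tW_\eta=-\partial_xK(q_\eta v)$ we obtain
\begin{equation}\label{eq:Lip}
|\partial_xW_\eta|\le MC_\Gamma/\eta,\qquad|\partial_tW_\eta|\le2MLC_\Gamma/\eta .
\end{equation}
Thus $v$ is Lipschitz, and $q_\eta$ is the push-forward of $q_0$ along the characteristics $\dot\xi=v(t,\xi)$. We omit the time variable when it is fixed.

\subsection{Convergence of the nonlocal term}
The next identity is the Kru\v zkov form of the entropy balance in \cite[Proposition~3.1]{CDH}. We put
\[
F(\rho,k):=\sgn(\rho-k)\big(f(\rho)-f(k)\big),\qquad
r_\eta(t,x):=M\int_0^\infty\gamma_\eta(z)\,|v(t,x+z)-v(t,x)|\dd z .
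\]

\begin{lemma}[entropy balance]\label{lem:entropy}
For $k\in[0,M]$ there are functions $R_k$ and $D_k\ge0$ such that
\begin{gather}
\partial_t|W_\eta-k|+\partial_xF(W_\eta,k)=\partial_xR_k-D_k,\qquad|R_k|\le r_\eta,\label{eq:kruz}\\
L\int_0^MD_k(x)\dd k\ge\int q_\eta(x+z)\,|v(x+z)-v(x)|^2\dd\mu_\eta(z).\label{eq:diss}
\end{gather}
For $\beta\in C^2([0,M])$ and $\psi'=\beta'f'$ there is $R_\beta$ with $|R_\beta|\le C_\beta r_\eta$ such that
\begin{equation}\label{eq:beta}
\partial_t\beta(W_\eta)+\partial_x\psi(W_\eta)=\partial_xR_\beta-\frac12\int_0^M\beta''(k)D_k\dd k .
\end{equation}
\end{lemma}

\begin{proof}
Let $s_k:=\sgn(W_\eta-k)$ and $a_k:=|v-V(k)|$. Since $V$ is nonincreasing, $s_k(v-V(k))=-a_k$. We multiply
\[
\partial_tW_\eta+V(k)\partial_xW_\eta=-\partial_xK\big(q_\eta(v-V(k))\big)
\]
by $s_k$ and use \eqref{eq:K}. This gives $(\partial_t+V(k)\partial_x)|W_\eta-k|=\partial_xK(q_\eta a_k)-D_k$, where
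\[
D_k(x):=\int q_\eta(x+z)\Big[a_k(x+z)+s_k(x)\big(v(x+z)-V(k)\big)\Big]\dd\mu_\eta(z)\ge0 .
\]
As $F(W_\eta,k)=V(k)|W_\eta-k|-W_\eta a_k$, we obtain \eqref{eq:kruz} with $R_k:=K(q_\eta a_k)-W_\eta a_k$.

Let $d:=|v(x+z)-v(x)|$. The values $k$ strictly between $W_\eta(x)$ and $W_\eta(x+z)$ fill an interval of length at least $d/L$. For these $k$, the bracket equals $2a_k(x+z)\ge2(d-L|k-W_\eta(x)|)$. Its integral in $k$ is therefore at least $d^2/L$, which proves \eqref{eq:diss}.

Finally, $\beta(\rho)-\frac12\int_0^M\beta''(k)|\rho-k|\dd k$ is affine on $[0,M]$. Hence \eqref{eq:beta} follows from \eqref{eq:kruz}, the equation for $W_\eta$, and $|f(W_\eta)-K(q_\eta v)|\le r_\eta$.
\end{proof}

If $\gamma$ has flat parts, \eqref{eq:diss} does not control $r_\eta$ directly. It does imply that $v$ almost solves Burgers' equation on the scale $\eta$, and this is enough.

\begin{lemma}[the defect vanishes]\label{lem:defect}
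For each $R>0$, $\|r_\eta\|_{L^1((0,T)\times(-R,R))}\to0$ as $\eta\to0$, uniformly on $\mQ\times\mV\times\Gamma$.
\end{lemma}

\begin{proof}
Testing \eqref{eq:kruz} with a spatial cutoff gives
\begin{equation}\label{eq:Dbound}
\int_0^T\!\int_{-R}^RD_k\dd x\dd t\le C_R\qquad\text{for all }R>0,
\end{equation}
uniformly in $k$, $\eta$, and the controls. By \eqref{eq:K},
\[
g:=\partial_tW_\eta+v\,\partial_xW_\eta=\int q_\eta(x+z)\big(v(x)-v(x+z)\big)\dd\mu_\eta(z).
\]
The Cauchy--Schwarz inequality, \eqref{eq:diss}, and \eqref{eq:Dbound} yield $\|g\|_{L^2((0,T)\times(-R,R))}\le C_R\eta^{-1/2}$. Moreover, $|\partial_tv+v\partial_xv|\le L|g|$ a.e.

We claim that for all $A,\theta>0$ there is $N\ge1/\theta$ such that every $A$-Lipschitz function $u:[-N,N]^2\to[-A,A]$ satisfies
\begin{equation}\label{eq:rigid}
\sup_{0\le y\le1/\theta}|u(0,y)-u(0,0)|\le\theta+N\|\partial_su+u\partial_yu\|_{L^1([-N,N]^2)} .
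\end{equation}
Otherwise there are counterexamples $u_N$ for all large $N$. For these, the left side exceeds $\theta$ and the norm on the right is at most $2A/N$. A subsequence converges locally uniformly to a nonconstant Lipschitz solution of $\partial_su+\partial_y(u^2/2)=0$ on $\R^2$. Such a solution is constant along its characteristics. These are therefore straight lines, defined for all $s\in\R$, and they do not intersect. So they are parallel and $u$ is constant, a contradiction.

By \eqref{eq:Lip}, we can apply \eqref{eq:rigid} to $u(s,y)=v(t+\eta s,x+\eta y)$ with $A$ independent of $\eta$ and the controls. For $N\eta\le t\le T-N\eta$ we obtain
\[
\frac{r_\eta(t,x)}{M}\le2L\int_{1/\theta}^\infty\gamma+\theta+NL\eta\int_{[-N,N]^2}|g(t+\eta s,x+\eta y)|\dd s\dd y .
\]
After integration in $(t,x)$, the last term is $O(\sqrt\eta)$. The remaining times contribute $O(\eta)$. Let $\eta\to0$ and then $\theta\to0$.
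\end{proof}

For fixed controls and the kernels considered in \cite{CCMS,CDH}, strong convergence of $W_\eta$ is known under the hypotheses of those papers. We need it along sequences of controls.

\begin{proposition}[convergence along sequences of controls]\label{prop:states}
Let $\eta_n\to0$ and $(q_{0,n},V_n,\gamma_n)\in\mQ\times\mV\times\Gamma$. Suppose that $V_n\to V$ uniformly and $q_{0,n}\to q_0$ weakly-$*$ in $L^\infty(\R)$. Denote the nonlocal terms by $W_n$ and the entropy solution for $(q_0,V)$ by $q$.
\begin{enumerate}
\item[(a)] If $q_{0,n}\to q_0$ in $L^1_{\loc}(\R)$, then $W_n\to q$ in $C([0,T];L^1_{\loc}(\R))$.
\item[(b)] If $f$ is affine on no nontrivial interval, then $W_n\to q$ in $C([\tau,T];L^1_{\loc}(\R))$ for all $\tau\in(0,T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f_n$ be the flux of $V_n$. In \eqref{eq:kruz} and \eqref{eq:beta} we may replace $f_n$ by $f$, provided that we replace $r_{\eta_n}$ by $\tilde r_n:=r_{\eta_n}+2\|f_n-f\|_\infty$. These functions are uniformly bounded and tend to zero in $L^1_{\loc}([0,T]\times\R)$.

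We now double the variables as in \cite{Kuz} and \cite[Theorem~2.1]{BP}. The test function is the product of a mollifier supported in $(0,h)\times(-h,h)$ and a cutoff $\phi$ with $\partial_t\phi+\Lambda|\partial_x\phi|\le0$. For $0\le\tau\le t\le T$, $h\in(0,1)$, and $R':=R+\Lambda T+1$, this gives
\begin{equation}\label{eq:kuz}
\|(W_n-q)(t)\|_{L^1(-R,R)}\le\|(W_n-q)(\tau)\|_{L^1(-R',R')}+C\omega(h)+\frac Ch\|\tilde r_n\|_{L^1((0,T)\times(-R',R'))}.
\end{equation}
Here $\omega(h)$ is the supremum of $\|q(t+s,\cdot+y)-q(t,\cdot)\|_{L^1(-R',R')}$ over $t\le T$, $0\le s\le h$, and $|y|\le h$. It tends to zero with $h$. In case (a), $W_n(0)\to q_0$ in $L^1_{\loc}$, and the assertion follows with $\tau=0$.

In case (b), \eqref{eq:beta}, \eqref{eq:Dbound}, and Murat's lemma \cite{Murat} show that $\partial_t\beta(W_n)+\partial_x\psi(W_n)$ is precompact in $H^{-1}_{\loc}$ for every $\beta\in C^2$. Since $f$ has no affine part, Tartar's theorem \cite{Tartar} provides a subsequence with $W_n\to\tilde q$ in $L^1_{\loc}$; see \cite{Panov10} and \cite[Proposition~2.1]{CDH} for Lipschitz fluxes. As $T$ is arbitrary, we may work on $(0,\infty)\times\R$. There $\tilde q$ satisfies Kru\v zkov's inequalities. It is also a weak solution with datum $q_0$, because $W_n(0)\to q_0$ weakly-$*$.

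Every bounded function that satisfies Kru\v zkov's inequalities for $t>0$, with a continuous flux, has a strong $L^1_{\loc}$ trace at $t=0$ \cite{Panov05}. The trace of $\tilde q$ must be $q_0$, so $\tilde q=q$. Along a further subsequence, $W_n(\tau)\to q(\tau)$ in $L^1_{\loc}$ for a.e.\ $\tau$, and \eqref{eq:kuz} gives the asserted convergence. The limit is unique, so the whole sequence converges.
\end{proof}

\subsection{Error estimates for uniformly concave fluxes}
All quantitative results rely on the following additional hypothesis.

\begin{assumption}[concavity and first moments]\label{ass:rates}
For fixed $\kappa,\sigma>0$, the velocities belong to
\[
\mV_\kappa:=\{V\in\mV\cap C^2([0,M]):f''\le-\kappa\},
\]
and $\int_0^\infty z\gamma(z)\dd z\le\sigma$ for all $\gamma\in\Gamma$. We take $\eta\in(0,\frac12]$ and write $\eps_\eta:=\eta\log(1/\eta)$.
\end{assumption}

Let $Q_0$ be a primitive of $q_0$. Let $Q_\eta$ and $Q$ be the Lipschitz functions with initial value $Q_0$ and
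\[
\partial_xQ_\eta=q_\eta,\quad\partial_tQ_\eta=-q_\eta v,\qquad\partial_xQ=q,\quad\partial_tQ=-f(q).
\]
Then $Q_\eta$ is constant along characteristics. That $Q_\eta$ obeys a comparison principle was observed in \cite{KP26}. We prove the version needed here.

\begin{lemma}[comparison]\label{lem:comparison}
Let $B$ be Lipschitz on $[0,t_0]\times\R$ and $C^1$ on $(0,t_0)\times\R$. Suppose that $0\le\partial_xB\le M$ and $|\partial_tB+\partial_xB\,V(K\partial_xB)|\le e(t)$ with $e\in L^\infty(0,t_0)$. Then, for either sign,
\[
\sup_\R\pm(Q_\eta-B)(t_0,\cdot)\le\sup_\R\pm(Q_\eta-B)(0,\cdot)+\int_0^{t_0}e(t)\dd t .
\]
\end{lemma}

\begin{proof}
Let $E:=\pm(Q_\eta-B)$ and $\bar E(t):=\sup_\R E(t,\cdot)$. We may assume $\bar E(0)<\infty$, and then $\bar E$ is Lipschitz. Put $\lambda:=MLC_\Gamma/\eta$. Along a characteristic, the monotonicity of $V$ and \eqref{eq:K} give
\[
\frac{\mathrm dE}{\mathrm dt}\le e\pm\partial_xB\,\big(V(K\partial_xB)-V(Kq_\eta)\big)\le e+ML\,(K\partial_xE)_+\le e+\lambda(\bar E-E).
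\]
Integrating and taking the supremum over all characteristics yields
\[
\mathrm e^{\lambda t}\bar E(t)\le\bar E(0)+\int_0^t\mathrm e^{\lambda s}\big(e(s)+\lambda\bar E(s)\big)\dd s .
\]
Gr\"onwall's lemma, applied to $\mathrm e^{\lambda t}\bar E(t)$, completes the proof.
\end{proof}

The order in the next estimate is the one known for vanishing viscosity with uniformly convex Hamiltonians \cite{CD,CG}. Combining an error bound for primitives with Ole\u\i nik's inequality, as we do later, goes back to \cite{NT}.

\begin{proposition}[weak error estimate]\label{prop:weak}
Under Assumption~\ref{ass:rates} there is $C=C(M,L,T,\kappa,\sigma)$ such that, for all $(q_0,V,\gamma)\in\mQ\times\mV_\kappa\times\Gamma$,
\begin{equation}\label{eq:prim}
\|Q_\eta-Q\|_{L^\infty([0,T]\times\R)}\le C\eps_\eta .
\end{equation}
Consequently, for $t\in[0,T]$ and compactly supported $\varphi\in BV(\R)$,
\begin{equation}\label{eq:weak}
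\Big|\int_\R\varphi\,(q_\eta-q)(t)\dd x\Big|+\Big|\int_\R\varphi\,(W_\eta-q)(t)\dd x\Big|\le C\eps_\eta|\varphi|_{TV(\R)} .
\end{equation}
\end{proposition}

\begin{proof}
For $s\ge0$ let $\Phi(s,y):=\max_{0\le\rho\le M}(\rho y+sf(\rho))$. The Hopf--Lax formula \cite[Chapter~3]{Evans} reads
\begin{equation}\label{eq:HL}
Q(t,x)=\sup_{y\in\R}\big(Q_0(y)-\Phi(t,y-x)\big).
\end{equation}
The restriction to $\rho\in[0,M]$ amounts to an inf-convolution of the usual Legendre transform with $y\mapsto My_+$. This does not change the supremum, because $0\le Q_0'\le M$.

For $s>0$ the maximizer $\rho(s,y)$ is unique, continuous, and $(\kappa s)^{-1}$-Lipschitz in $y$. Thus $\Phi$ is $C^1$ for $s>0$, with $\partial_y\Phi=\rho$ and $\partial_s\Phi=f(\rho)$. If $p$ is a translate of $\rho(s,\cdot)$ or of its reflection, then
\begin{equation}\label{eq:resid}
|pV(Kp)-f(p)|\le e(s):=ML\min\Big\{M,\frac{\sigma\eta}{\kappa s}\Big\},\qquad\int_0^Te(s)\dd s\le C\eps_\eta .
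\end{equation}

For the lower bound, fix $y$ and let $B(t,x):=Q_0(y)-\Phi(t,y-x)$. Then $\partial_tB+f(\partial_xB)=0$ and $B(0,x)=Q_0(y)-M(y-x)_+\le Q_0(x)$. Lemma~\ref{lem:comparison} and \eqref{eq:resid} give $B\le Q_\eta+C\eps_\eta$. Taking the supremum over $y$ yields $Q\le Q_\eta+C\eps_\eta$.

For the upper bound, fix $(t_0,x_0)$ and let $B(t,x):=Q(t_0,x_0)+\Phi(t_0-t,x-x_0)$. Again $\partial_tB+f(\partial_xB)=0$, and $B(0,\cdot)\ge Q_0$ by \eqref{eq:HL}. Lemma~\ref{lem:comparison}, with the error $e(t_0-t)$, gives
\[
Q_\eta(t_0,x_0)\le B(t_0,x_0)+C\eps_\eta=Q(t_0,x_0)+C\eps_\eta .
\]

Finally, $KQ_\eta$ is a primitive of $W_\eta$, and $0\le KQ_\eta-Q_\eta\le M\sigma\eta$. Hence \eqref{eq:weak} follows by integration by parts.
\end{proof}

We also need the decay of $L^2$ norms. Closely related identities appear in \cite[Section~3]{CDH}. For a constant $\bar q\in[0,M]$ we set $\mQ_{\bar q}:=\{q_0\in\mQ:q_0-\bar q\in L^2(\R)\}$, and $\|\cdot\|_p$ denotes the norm of $L^p(\R)$.

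\begin{lemma}[$L^2$ decay]\label{lem:L2}
Let $(q_0,V,\gamma)\in\mQ_{\bar q}\times\mV_\kappa\times\Gamma$ and $t\in[0,T]$. Then $\|W_\eta(t)-\bar q\|_2\le\|q_0-\bar q\|_2$. If $V$ is affine or $\gamma(z)=\mathrm e^{-z}$, then also $\|q_\eta(t)-\bar q\|_2\le\|q_0-\bar q\|_2$. More precisely, if $V'\equiv-b$, then
\begin{equation}\label{eq:L2}
\frac{\mathrm d}{\mathrm dt}\|q_\eta-\bar q\|_2^2=-\frac b3\iint\big(q_\eta(x+z)-q_\eta(x)\big)^2\big(q_\eta(x+z)+2q_\eta(x)\big)\dd x\dd\mu_\eta(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $u:=q_\eta-\bar q$. Since $v$ is Lipschitz, the chain rule along characteristics gives
\begin{equation}\label{eq:renorm}
\partial_tu^2+\partial_x(vu^2)=-(q_\eta^2-\bar q^2)\,\partial_xv
\end{equation}
in distributions. The right side is bounded in modulus by $2ML|u(x)|\int(|u(x+z)|+|u(x)|)\dd\mu_\eta(z)$. For $R\ge1$, the weight $\phi(x):=(1+|x|/R)^{-2}$ satisfies $|\phi'|\le2\phi/R$ and $\phi(x)\le(1+z)^2\phi(x+z)$. Hence $\frac{\mathrm d}{\mathrm dt}\int\phi u^2\le C_\eta\int\phi u^2$, with $C_\eta$ independent of $R$. Letting $R\to\infty$ shows that $u\in L^\infty((0,T);L^2(\R))$ and that \eqref{eq:renorm} may be integrated over $\R$.

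For each $t$, the function $W_\eta-\bar q=Ku$ is Lipschitz and square integrable. Therefore $W_\eta\to\bar q$ and $r_\eta\to0$ as $|x|\to\infty$. We integrate \eqref{eq:beta} with $\beta(\rho)=(\rho-\bar q)^2$ over $(0,t)\times(-R,R)$. The lateral terms cancel as $R\to\infty$, and so $\|W_\eta(t)-\bar q\|_2\le\|Ku(0)\|_2\le\|u(0)\|_2$.

Suppose that $V'\equiv-b$. Let $\Pi(\rho):=\frac13(\rho-\bar q)^2(\rho+2\bar q)$. Then
\[
(\rho^2-\bar q^2)(\rho'-\rho)=\Pi(\rho')-\Pi(\rho)-\tfrac13(\rho'-\rho)^2(\rho'+2\rho).
\]
Since $\Pi(q_\eta)$ is integrable, \eqref{eq:L2} follows from \eqref{eq:renorm} and \eqref{eq:K}.

For the exponential kernel, $\eta\partial_xW_\eta=W_\eta-q_\eta$. Moreover, $\int(W_\eta^2-\bar q^2)\partial_xv\dd x=0$, because the integrand is the derivative of a function of $W_\eta$. Thus
\[
\frac{\mathrm d}{\mathrm dt}\|u\|_2^2=\frac1\eta\int V'(W_\eta)(W_\eta-q_\eta)^2(W_\eta+q_\eta)\dd x\le0 .\qedhere
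\]
\end{proof}

\section{Singular limit of the optimal control problem and its speed}
We first treat general objectives, without a rate, and then turn to tracking problems.

\subsection{General objectives}
The spaces $X$ below consist of functions with values in $[0,M]$ and carry the topology of locally uniform convergence in time.

\begin{theorem}[singular limit without $TV$ bounds]\label{thm:general}
Consider one of the following settings.
\begin{enumerate}
\item[(a)] $\mU$ carries the topology of $L^1_{\loc}(\R)\times C([0,M])$, and $X=C([0,T];L^1_{\loc}(\R))$.
\item[(b)] $\mU$ carries the weak-$*$ topology in $q_0$ and the uniform topology in $V$, no flux occurring in $\mU$ is affine on a nontrivial interval, and $X=C((0,T];L^1_{\loc}(\R))$.
\end{enumerate}
Let $J:X\times\mU\to\R$ be sequentially lower semicontinuous, and continuous in its first argument. Let $\eta_n,\delta_n\to0$, and let $(q_{0,n},V_n,\gamma_n)$ be $\delta_n$-optimal for $J_{\eta_n}$.

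Then every accumulation point of $(q_{0,n},V_n)$ in $\mU$ is a local optimizer. Along the corresponding subsequence, the nonlocal terms converge in $X$ to its entropy solution. If $\mU$ is compact, accumulation points exist and $m_{\eta_n}\to m_0$.
\end{theorem}

\begin{proof}
Pass to a subsequence that converges to $(q_0^*,V^*)\in\mU$. Fix any $(q_0,V,\gamma)\in\mU\times\Gamma$. Proposition~\ref{prop:states} applies both to the subsequence and to the constant sequence $(q_0,V,\gamma)$. It yields the convergence of the nonlocal terms and
\[
J_0(q_0^*,V^*)\le\liminf_{n}m_{\eta_n}\le\limsup_{n}m_{\eta_n}\le\lim_{n}J_{\eta_n}(q_0,V,\gamma)=J_0(q_0,V).
\]
Now take the infimum over $(q_0,V)$. Both topologies on $\mU$ are metrizable, so for compact $\mU$ the argument applies within every subsequence.
\end{proof}

\begin{remark}[scope]
Setting (a) contains \cite[Theorem~3.4]{KPR}. In setting (b), the set $\mU=\mQ\times\mV'$ is compact for every closed $\mV'\subseteq\mV$ whose fluxes have no affine part. The dependence of $J$ on the state need not be convex in either setting.
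\end{remark}

\subsection{Convergence rate of the optimal values}
Assumption~\ref{ass:rates} holds for the rest of the paper.

\begin{definition}[final-time tracking]\label{def:tracking}
Let $I$ be a bounded open interval, $q_d\in BV(I)$, $\bar q\in[0,M]$, and $\alpha\ge0$. Let $\mU=\mQ_{\bar q}\times\mV'$ with $\emptyset\neq\mV'\subseteq\mV_\kappa$. Let $\mR:[0,\infty]\times\mV'\to[0,\infty]$ be nondecreasing in its first argument and not identically infinite. We set
\[
J_\eta(q_0,V,\gamma):=\|w_\eta-q_d\|_{L^2(I)}^2+\alpha\|q_0-\bar q\|_2^2+\mR\big(|q_0|_{TV(\R)},V\big),
\]
where the observation $w_\eta$ is one of the following:
\begin{enumerate}
\item[(O1)] $w_\eta=W_\eta(T,\cdot)$;
\item[(O2)] $w_\eta=q_\eta(T,\cdot)$, provided that all $V\in\mV'$ are affine or that $\Gamma=\{\mathrm e^{-z}\}$.
\end{enumerate}
The functional $J_0$ is defined with $q(T,\cdot)$ in place of $w_\eta$. The values $m_\eta$, $m_0$ and the notion of $\delta$-optimality are as in Definition~\ref{def:problems}.
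\end{definition}

The choice $\mR=0$ leaves only the box constraint. Other choices give a $TV$ penalty, the $TV$ constraint of \cite{KPR}, or an arbitrary nonnegative cost for the velocity.

Fix $V\in\mV_\kappa$. Let $S$ and $\check S$ be the solution operators at time $T$ for entropy solutions with the fluxes $f$ and $-f$, respectively. Both map $\mQ$ into itself, preserve order, and are $L^1$ contractions with propagation speed $\max|f'|\le\Lambda$. Neither increases the total variation, nor the norms $\|\cdot-\bar q\|_p$ for $p=1,2$ \cite[Chapter~6]{Dafermos}. We define
\[
\mA:=\{w\in\mQ:\ x\mapsto x-Tf'(w(x))\text{ has a nondecreasing representative}\}.
\]
For $w\in\mA$, the function $w(x)+x/(\kappa T)$ is nondecreasing. Hence, on bounded intervals $H$,
\begin{equation}\label{eq:BV}
|w|_{TV(H)}\le M+2|H|/(\kappa T).
\end{equation}
The set $\mA$ is thus compact in $L^1_{\loc}(\R)$. It is closed under pointwise maxima and minima because $f'$ is monotone, and it is convex if $V$ is affine.

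Part (1) of the next lemma is known \cite{BCJS,CP}. The envelope structure behind part (2) is described in \cite{CP,EZ}. We include the proofs.

\begin{lemma}[attainable profiles]\label{lem:attainable}
Let $\hat I:=\{x:\dist(x,I)<2\Lambda T\}$.
\begin{enumerate}
\item[(1)] $S\mQ=\mA$. For $w\in\mA$ we have $S\check Sw=w$ and $\|\check Sw-\bar q\|_p=\|w-\bar q\|_p$ for $p=1,2$.
\item[(2)] For $q_0\in\mQ_{\bar q}$ and $w=Sq_0$,
\begin{equation}\label{eq:pyth}
\|w-\bar q\|_2^2+\|q_0-\check Sw\|_2^2\le\|q_0-\bar q\|_2^2 .
\end{equation}
\item[(3)] For each $w\in\mA$ there is $\tilde w\in\mA$ that lies pointwise between $w$ and $\bar q$, equals $w$ on $I$, and equals $\bar q$ outside $\hat I$. If $w\in\mQ_{\bar q}$, then $|\tilde w|_{TV(\R)}\le|w|_{TV(\R)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $f$ to a $C^2$ function on $\R$ with $f''$ constant on either side of $[0,M]$. Let $\Psi(y):=\max_{\rho\in\R}(\rho y+Tf(\rho))$. Then $\Psi$ is $C^2$, strictly convex, and superlinear, and $\Psi'(-Tf'(\rho))=\rho$. On primitives, $S$ and $\check S$ act by
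\[
\mathsf SQ_0(x)=\max_y\big(Q_0(y)-\Psi(y-x)\big),\qquad\check{\mathsf S}P(y)=\min_x\big(P(x)+\Psi(y-x)\big).
\]
These formulas show that $\check{\mathsf S}\mathsf SQ_0\ge Q_0$ and $\mathsf S\check{\mathsf S}P\le P$.

(1) The inclusion $S\mQ\subseteq\mA$ is Ole\u\i nik's inequality. Conversely, let $w\in\mA$ have the primitive $P$, and put $Y(x):=x-Tf'(w(x))$. For fixed $x_0$, the function $x\mapsto P(x)+\Psi(Y(x_0)-x)$ has the derivative $\Psi'(Y(x)-x)-\Psi'(Y(x_0)-x)$. Since $Y$ is nondecreasing, this function is minimal at $x_0$. Therefore
\[
\mathsf S\check{\mathsf S}P(x_0)\ge\check{\mathsf S}P(Y(x_0))-\Psi(Y(x_0)-x_0)=P(x_0),
\]
and so $S\check Sw=w$. The norms agree because neither operator increases them.

(2) Let $P:=\mathsf SQ_0$ and $E:=\check{\mathsf S}P-Q_0\ge0$. Suppose that $E(y_0)>0$, and let $x_0$ attain the minimum in $\check{\mathsf S}P(y_0)$. Let $a$ and $b$ be the smallest and the largest maximizer in the formula for $P(x_0)$. The left and right derivatives of $P$ at $x_0$ are $\Psi'(a-x_0)$ and $\Psi'(b-x_0)$. The minimality of $x_0$ therefore gives $a\le y_0\le b$.

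For any $x$, the function
\[
y\mapsto P(x)+\Psi(y-x)-P(x_0)-\Psi(y-x_0)
\]
is monotone, by convexity of $\Psi$. At $y\in\{a,b\}$ it equals $P(x)+\Psi(y-x)-Q_0(y)\ge0$. It is thus nonnegative on $[a,b]$, which means that $\check{\mathsf S}P=P(x_0)+\Psi(\cdot-x_0)$ on $[a,b]$. In particular, $E(a)=E(b)=0$.

It follows that every component $H$ of $\{E>0\}$ is bounded and that $\check Sw$ is $C^1$ and increasing on $H$. Since $q_0-\check Sw=-E'$,
\[
\int_H(\check Sw-\bar q)(q_0-\check Sw)\dd y=\int_HE\,(\check Sw)'\dd y\ge0 .
\]
On $\{E=0\}$ we have $q_0=\check Sw$ a.e. Summing over the components shows that $\check Sw-\bar q$ and $q_0-\check Sw$ have a nonnegative scalar product in $L^2(\R)$. Together with (1), this proves \eqref{eq:pyth}.

(3) Let $d(x):=(2\Lambda-\dist(x,I)/T)_+$. Define $\tilde w$ by requiring that $f'(\tilde w)$ be the median of $f'(w)$, $f'(\bar q)-d$, and $f'(\bar q)+d$. Then $x-Tf'(\tilde w(x))$ is a median of three nondecreasing functions, so $\tilde w\in\mA$. The pointwise properties follow from $|f'|\le\Lambda$.

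For $k>\bar q$, the set $\{\tilde w>k\}$ is the intersection of $\{w>k\}$ with an interval. If $w\in\mQ_{\bar q}$, then $\{w>k\}$ has finite measure, and intersecting it with an interval does not increase its perimeter. The same applies to $\{w<k\}$ for $k<\bar q$. The coarea formula completes the proof.
\end{proof}

We can now prove the first main result.

\begin{theorem}[rate for the optimal values]\label{thm:values}
Let Assumption~\ref{ass:rates} hold, and consider the problem in Definition~\ref{def:tracking}. There is a constant $C$, depending only on $M,L,T,\kappa,\sigma,|I|$, and $\|q_d\|_{L^\infty(I)}+|q_d|_{TV(I)}$, such that
\[
|m_\eta-m_0|\le C\eta\log(1/\eta).
\]
Moreover, every $\delta$-optimal control $(q_0,V,\gamma)$ of $J_\eta$ satisfies
\begin{equation}\label{eq:subopt}
\big(J_0(q_0,V)-m_0\big)+\|w_\eta-Sq_0\|_{L^2(I)}^2\le\delta+C\eta\log(1/\eta).
\end{equation}
\end{theorem}

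\begin{proof}
Take any control of finite cost, and let $w:=Sq_0$. Then
\[
J_\eta-J_0=\|w_\eta-w\|_{L^2(I)}^2+2\int_I(w-q_d)(w_\eta-w)\dd x .
\]
By \eqref{eq:BV}, the total variation of $\chi_I(w-q_d)$ is bounded independently of the control. Hence \eqref{eq:weak} yields
\begin{equation}\label{eq:expansion}
\Big|J_\eta(q_0,V,\gamma)-J_0(q_0,V)-\|w_\eta-w\|_{L^2(I)}^2\Big|\le C\eps_\eta .
\end{equation}
In particular, $m_\eta\ge m_0-C\eps_\eta$.

For the reverse inequality, take $\tilde w$ from Lemma~\ref{lem:attainable}(3) and set $\tilde q_0:=\check S\tilde w\in\mQ_{\bar q}$. Then $S\tilde q_0=\tilde w$, which equals $w$ on $I$. Furthermore,
\[
\|\tilde q_0-\bar q\|_2=\|\tilde w-\bar q\|_2\le\|q_0-\bar q\|_2,\qquad|\tilde q_0|_{TV(\R)}\le|\tilde w|_{TV(\R)}\le|q_0|_{TV(\R)} .
\]
Thus $J_0(\tilde q_0,V)\le J_0(q_0,V)$. Let $\tilde w_\eta$ be the nonlocal observation generated by $(\tilde q_0,V,\gamma)$. By Lemma~\ref{lem:L2},
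\[
\|\tilde w_\eta-\bar q\|_2\le\|\tilde q_0-\bar q\|_2=\|\tilde w-\bar q\|_2 .
\]
Since $\tilde w-\bar q$ vanishes outside $\hat I$, the estimates \eqref{eq:BV} and \eqref{eq:weak} now give
\[
\|\tilde w_\eta-\tilde w\|_2^2=\|\tilde w_\eta-\bar q\|_2^2-\|\tilde w-\bar q\|_2^2-2\int_\R(\tilde w-\bar q)(\tilde w_\eta-\tilde w)\dd x\le C\eps_\eta .
\]
Applying \eqref{eq:expansion} to $(\tilde q_0,V,\gamma)$, we obtain $m_\eta\le J_0(q_0,V)+C\eps_\eta$. The control was arbitrary, so $m_\eta\le m_0+C\eps_\eta$.

Finally, \eqref{eq:subopt} follows from \eqref{eq:expansion} and $J_\eta(q_0,V,\gamma)\le m_0+\delta+C\eps_\eta$.
\end{proof}

\subsection{Convergence rate of the optimizers}
By \eqref{eq:subopt}, it remains to show that $J_0$ grows away from its minimizer. For affine $V$ we use the convexity of $\mA$, in the spirit of \cite{AGG}. For other velocities we use its lattice structure, as in submodular minimization \cite{Topkis}.

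\begin{theorem}[rate for the optimizers]\label{thm:optimizers}
In the setting of Theorem~\ref{thm:values}, let $\mV'=\{V\}$ and $\mR=0$. Then a local optimizer $q_0^*$ exists; put $w^*:=Sq_0^*$. Let $(q_0,V,\gamma)$ be $\delta$-optimal for $J_\eta$ with $\delta\in[0,1]$. Let $I'$ be a bounded interval, and set $\Delta:=\delta+\eta\log(1/\eta)$.
\begin{enumerate}
\item[(1)] Let $V$ be affine. Then $w^*|_I$ does not depend on the choice of $q_0^*$, and
\[
\|w_\eta-w^*\|_{L^2(I)}\le C\sqrt\Delta .
\]
If $\alpha>0$, then $q_0^*$ is unique and
\[
\|q_0-q_0^*\|_{L^1(I')}\le C\sqrt{(1+|I'|)\,\Delta/\alpha}.
\]
The constant $C$ has the same dependence as in Theorem~\ref{thm:values}.
\item[(2)] Let $V\in\mV_\kappa$ be arbitrary and $\alpha>0$. For almost every $\bar q\in(0,M)$, the optimizer $q_0^*$ is unique and
\[
\|q_0-q_0^*\|_{L^1(I')}+\|w_\eta-w^*\|_{L^1(I)}\le C'\sqrt\Delta .
\]
\item[(3)] Let $V\in\mV_\kappa$ be arbitrary and $\bar q=0$. For almost every $\alpha>0$, the optimizer $q_0^*$ is unique and
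\[
\|q_0-q_0^*\|_2^2\le\|q_0^2-(q_0^*)^2\|_1\le C'\sqrt\Delta .
\]
\end{enumerate}
In (2) and (3), the exceptional null set depends only on the local problem. The constant $C'$ may depend on all data and on $I'$, but not on $\eta$, $\delta$, or the chosen control.
\end{theorem}

\begin{proof}
We first reduce to final profiles. For an interval $H\supseteq\hat I$, let
\[
G_H(w):=\|w-q_d\|_{L^2(I)}^2+\alpha\|w-\bar q\|_{L^2(H)}^2 .
\]
We consider $G_H$ on $\mA$ if $H$ is bounded, and on $\mA\cap\mQ_{\bar q}$ if $H=\R$. The functional $G_{\hat I}$ attains its minimum on the compact set $\mA$. By Lemma~\ref{lem:attainable}(3), some minimizer equals $\bar q$ outside $\hat I$. Hence all $G_H$ have the same minimum.

By Lemma~\ref{lem:attainable}(1) and (2),
\[
J_0(\check Sw,V)=G_\R(w),\qquad J_0(q_0,V)\ge G_\R(Sq_0)+\alpha\|q_0-\check SSq_0\|_2^2 .
\]
So the common minimum is $m_0$, and local optimizers exist. For each of them, $w^*$ minimizes every $G_H$, and $q_0^*=\check Sw^*$ if $\alpha>0$.

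Now let $q_0\in\mQ_{\bar q}$ satisfy $J_0(q_0,V)\le m_0+\theta$, where $\theta>0$ ranges over a bounded set. With $w:=Sq_0$ we have
\begin{equation}\label{eq:theta}
G_H(w)\le m_0+\theta,\qquad\alpha\|q_0-\check Sw\|_2^2\le\theta .
\end{equation}
Let $I'':=I'+[-\Lambda T,\Lambda T]$. If $\alpha>0$, the contraction property of $\check S$ gives
\begin{equation}\label{eq:back}
\|q_0-q_0^*\|_{L^1(I')}\le\sqrt{|I'|\theta/\alpha}+\|w-w^*\|_{L^1(I'')} .
\end{equation}
We shall bound $q_0-q_0^*$ and, in (1) and (2), $w-w^*$ in terms of $\sqrt\theta$. The uniqueness statements then follow by letting $\theta\to0$. The rates follow because \eqref{eq:subopt} allows $\theta=C\Delta$ and gives $\|w_\eta-w\|_{L^2(I)}^2\le C\Delta$.

(1) The set $\mA\cap\mQ_{\bar q}$ is convex and $G_\R$ is quadratic. The variational inequality at $w^*$ therefore yields
\[
\|w-w^*\|_{L^2(I)}^2+\alpha\|w-w^*\|_2^2\le G_\R(w)-m_0\le\theta .
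\]
Combine this with \eqref{eq:back}.

For (2) and (3), put $w^+:=\max\{w,w^*\}$ and $w^-:=\min\{w,w^*\}$. Both lie in $\mA\cap\mQ_{\bar q}$, and
\[
G_H(w^+)+G_H(w^-)=G_H(w)+G_H(w^*)\le2m_0+\theta .
\]
Each term on the left is at least $m_0$, so
\begin{equation}\label{eq:lattice}
G_H(w^\pm)\le m_0+\theta .
\end{equation}

(2) Choose a bounded interval $H\supseteq\hat I\cup I''$, and regard $m_0$ as a function of $\bar q$. The sets $\mA$ and $\hat I$ do not depend on $\bar q$. Hence $m_0(\bar q)-\alpha|H|\bar q^2$ is a minimum of affine functions of $\bar q$, and thus concave. Concave functions have a second-order expansion almost everywhere. For a.e.\ $\bar q$ there are therefore $c,h_0>0$ with
\[
m_0(\bar q+h)\ge m_0(\bar q)+m_0'(\bar q)h-ch^2\qquad\text{for }|h|\le h_0 .
\]
Using $w^\pm$ as competitors for the parameter $\bar q+h$, we obtain from \eqref{eq:lattice}
\[
m_0(\bar q+h)\le m_0(\bar q)+\theta-2\alpha h\int_H(w^\pm-\bar q)\dd x+\alpha|H|h^2 .
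\]
We take $h$ of either sign, with $|h|$ a small fixed multiple of $\sqrt\theta$. This gives
\[
\Big|m_0'(\bar q)+2\alpha\int_H(w^\pm-\bar q)\dd x\Big|\le C'\sqrt\theta .
\]
Subtracting yields $\|w-w^*\|_{L^1(H)}=\int_H(w^+-w^-)\dd x\le C'\sqrt\theta$. Now apply \eqref{eq:back}.

(3) Take $H=\R$. The value $m_0$ is a concave function of $\alpha>0$, and \eqref{eq:lattice} implies
\[
m_0(\alpha+h)\le m_0(\alpha)+\theta+h\|w^\pm\|_2^2\qquad\text{for }|h|<\alpha .
\]
As in (2), it follows that $\big|\|w^\pm\|_2^2-m_0'(\alpha)\big|\le C'\sqrt\theta$ for a.e.\ $\alpha$. Both $\check Sw$ and $q_0^*$ lie between the nonnegative functions $\check Sw^-$ and $\check Sw^+$. By Lemma~\ref{lem:attainable}(1),
\[
\|(\check Sw)^2-(q_0^*)^2\|_1\le\|\check Sw^+\|_2^2-\|\check Sw^-\|_2^2=\|w^+\|_2^2-\|w^-\|_2^2\le C'\sqrt\theta .
\]
Finally, $\alpha\|q_0\|_2^2\le m_0+\theta$ and \eqref{eq:theta} give
\[
\|q_0^2-(\check Sw)^2\|_1\le2\|q_0\|_2\|q_0-\check Sw\|_2\le C'\sqrt\theta .\qedhere
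\]
\end{proof}

\begin{remark}[exact optimizers and the Tikhonov term]\label{rem:existence}
For fixed $V$, $\gamma$, and $\alpha>0$, nonlocal optimizers exist by the direct method, as in \cite[Theorem~2.8]{KPR}. Indeed, by \eqref{eq:Lip} and uniqueness, weak-$*$ convergence of the data implies weak-$*$ convergence of the observations.

For $\alpha=0$ the local optimizer is in general not unique, since $S$ is not injective. Part (1) then controls only the final profiles. This agrees with the unregularized computations in \cite[Section~4]{KPR}, where convergence of the initial data was not always observed.
\end{remark}

For the exponential kernel, the order $\eps_\eta$ also holds for tracking over a time interval, and then the admissible set is arbitrary.

\begin{proposition}[distributed tracking]\label{prop:distributed}
Let $\Gamma=\{\mathrm e^{-z}\}$, $\emptyset\ne\mU\subseteq\mQ\times\mV_\kappa$, and $\tau\in(0,T)$. Let $q_d$ be bounded and measurable with $\sup_t|q_d(t)|_{TV(I)}<\infty$, and let $\mR:\mU\to[0,\infty)$ be arbitrary. For
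\[
J(w,q_0,V)=\|w-q_d\|_{L^2((\tau,T)\times I)}^2+\mR(q_0,V)
\]
we have $|m_\eta-m_0|\le\sup_{\mU}|J_\eta-J_0|\le C\big(1+\log(T/\tau)\big)\eps_\eta$.
\end{proposition}

\begin{proof}
Let $U'=V$. Since $q_\eta=W_\eta-\eta\partial_xW_\eta$, we have $\partial_tQ_\eta=-f(W_\eta)+\eta\partial_xU(W_\eta)$. Uniform concavity then gives
\[
\frac\kappa2(W_\eta-q)^2\le f'(q)(W_\eta-q)+\partial_t(Q_\eta-Q)-\eta\partial_xU(W_\eta).
\]
By Ole\u\i nik's inequality, $\chi_If'(q(t))$ and $\chi_I(q-q_d)(t)$ have total variation at most $C/t$. Integrating and using \eqref{eq:prim} and \eqref{eq:weak}, we find
\[
\|W_\eta-q\|_{L^2((\tau,T)\times I)}^2\le C\big(1+\log(T/\tau)\big)\eps_\eta .
\]
By \eqref{eq:weak}, the remaining term $2\int_\tau^T\!\int_I(q-q_d)(W_\eta-q)$ of $J_\eta-J_0$ obeys the same bound in modulus.
\end{proof}

\section{Examples and sharpness of the rates}\label{sec:examples}
Both examples use the velocity, time horizon, and interval of \cite[Section~4]{KPR}.

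\begin{assumption}[data of the examples]\label{ass:examples}
In Definition~\ref{def:tracking}, let $M=L=1$, $\mV'=\{\rho\mapsto1-\rho\}$, $T=\frac12$, $I=(-0.6,1.6)$, $\alpha>0$, and $\mR=0$. Let $\Gamma=\{\gamma\}$ with $\sigma=\int_0^\infty z\gamma(z)\dd z<\infty$. The observation is (O1) or (O2).
\end{assumption}

Here $w\in\mQ$ belongs to $\mA$ exactly when $x+w(x)$ is nondecreasing. We shall also use
\begin{equation}\label{eq:scaling}
\int\varphi(z)\dd\mu_\eta(z)=\frac1\eta\int\varphi(\eta z)\dd\mu_1(z),\qquad\int z^2\dd\mu_1(z)=2\sigma .
\end{equation}

\subsection{Optimal values}
The logarithm in Theorem~\ref{thm:values} reflects the dissipation needed to form a jump at the final time.

\begin{theorem}[the order $\eta\log(1/\eta)$ is exact]\label{thm:sharpvalues}
Under Assumption~\ref{ass:examples}, let $\bar q=0$ and $q_d(x)=(1-x)\chi_{[0,1]}(x)$. There are $c,C>0$ such that, for small $\eta$,
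\[
c\,\eta\log(1/\eta)\le m_\eta-m_0\le C\eta\log(1/\eta).
\]
In case (O1), every control also satisfies $\|w_\eta-w^*\|_{L^2(I)}\ge c\sqrt\eta$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:values}. Let $j:=1/(1+\alpha)$. We have $jq_d\in\mA$ and
\[
(w-q_d)^2+\alpha w^2=(1+\alpha)(w-jq_d)^2+\alpha jq_d^2 .
\]
Hence $w^*=jq_d$ and $m_0=\alpha j\|q_d\|_2^2$. The profile $w^*$ has a jump of size $j$ at $0$, so the last assertion follows from the Lipschitz bound \eqref{eq:Lip}.

For any control, let $\mathcal D:=\|q_0\|_2^2-\|q_\eta(T)\|_2^2\ge0$. Since $\|w_\eta\|_2\le\|q_\eta(T)\|_2$,
\[
J_\eta-m_0\ge\|w_\eta-w^*\|_{L^2(I)}^2+\alpha\mathcal D .
\]
It therefore suffices to prove $\mathcal D\ge c\eps_\eta$ whenever $\|w_\eta-w^*\|_{L^2(I)}^2\le\eta^{3/4}$.

For $\sqrt\eta\le\ell\le\frac12$, consider
\[
d(t,\ell):=Q_\eta(t,\ell)-2Q_\eta(t,0)+Q_\eta(t,-\ell)=\int_{-\ell}^0\big(q_\eta(t,x+\ell)-q_\eta(t,x)\big)\dd x .
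\]
The same expression for $w^*$ equals $j(\ell-\ell^2/2)\ge\frac34j\ell$. Using $0\le KQ_\eta-Q_\eta\le\sigma\eta$ in case (O1), we obtain for small $\eta$
\[
d(T,\ell)\ge\tfrac34j\ell-\sqrt{2\ell}\,\eta^{3/8}-2\sigma\eta\ge\tfrac12j\ell .
\]
Since $-1\le\partial_tQ_\eta\le0$, we also have $|\partial_td|\le2$.

Let $\sqrt\eta\le s\le j/32$ and $0<z\le\sqrt\eta$. Choose $n\in\mathbb N$ such that $\ell:=nz\in[8s/j,16s/j]$. Then $d(T-s,\ell)\ge j\ell/4$. Write $p:=q_\eta(T-s,\cdot)$ and $h:=p^{3/2}$. For $a,b\ge0$,
\[
|a-b|^3\le(a^{3/2}-b^{3/2})^2\le\tfrac94(a-b)^2(a+2b).
\]
The triangle inequality and Jensen's inequality therefore give
\begin{align*}
\frac94\int\big(p(x+z)-p(x)\big)^2\big(p(x+z)+2p(x)\big)\dd x
&\ge\|h(\cdot+z)-h\|_2^2\ge\frac1{n^2}\|h(\cdot+\ell)-h\|_2^2\\
&\ge\frac1{n^2}\int_{-\ell}^0|p(x+\ell)-p(x)|^3\dd x\\
&\ge\frac{\ell}{n^2}\Big(\frac j4\Big)^3\ge c\,\frac{z^2}{s}.
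\end{align*}
We insert this into \eqref{eq:L2} and use \eqref{eq:scaling}. For small $\eta$,
\[
\mathcal D\ge c\int_{\sqrt\eta}^{j/32}\frac{\mathrm ds}{s}\cdot\eta\int_{(0,\eta^{-1/2}]}z^2\dd\mu_1(z)\ge c\,\eta\log(1/\eta).\qedhere
\]
\end{proof}

\subsection{Optimal controls}
The constant in Theorem~\ref{thm:optimizers}(1) is uniform for targets in a ball of $BV(I)$. No estimate with this uniformity can have an exponent larger than $1/2$, even for smooth targets.

\begin{theorem}[the exponent $1/2$ is exact]\label{thm:sharpcontrols}
Under Assumption~\ref{ass:examples}, let $\bar q=\frac12$. There is $c>0$ with the following property. For every small $\eta$ there is a smooth target $q_d$, with $0\le q_d\le1$ and $|q_d'|\le1$, for which every nonlocal optimizer $q_{0,\eta}^*$ satisfies
\[
\|q_{0,\eta}^*-q_0^*\|_{L^1(I)}\ge c\sqrt\eta .
\]
\end{theorem}

\begin{proof}
Fix a nonzero $\zeta\in C_c^\infty((0,1);[0,1])$ and put $a:=\min\{\alpha/4,1/2\}$. Let $h:=\sqrt\eta/N$, where $N$ will be chosen below, and set
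\[
u_d(x):=ah\,\zeta(x)\sin(x/h),\qquad q_d:=\tfrac12+u_d .
\]
For small $\eta$ we have $|u_d|\le\frac12$ and $|u_d'|\le2a\le1$. The profile $\frac12+u_d/(1+\alpha)$ belongs to $\mA$ and minimizes the integrand of $G_\R$ pointwise, so it equals $w^*$. Since $|f'|\le1$, the function $q_0^*-\frac12=\check Sw^*-\frac12$ is supported in $[-\frac12,\frac32]\subset I$. By Lemma~\ref{lem:attainable}(1), as $\eta\to0$,
\begin{equation}\label{eq:localsize}
\|q_0^*-\tfrac12\|_{L^1(I)}=\frac{\|u_d\|_1}{1+\alpha}=ah\Big(\frac{2\|\zeta\|_1}{\pi(1+\alpha)}+o(1)\Big).
\end{equation}

We show that nonlocal optimizers, which exist by Remark~\ref{rem:existence}, are much closer to $\frac12$. Let $u:=q_\eta-\frac12$ belong to such an optimizer, and put $u_0:=u(0)$. Comparison with the constant control $\frac12$, whose cost is $\|u_d\|_2^2$, gives
\begin{equation}\label{eq:compare}
\alpha\|u_0\|_2^2\le2\langle u(T),\psi\rangle .
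\end{equation}
Here $\psi=K^*u_d$ in case (O1), with $K^*$ the $L^2$ adjoint of $K$, and $\psi=u_d$ in case (O2). The state equation reads
\[
\partial_tu=\mathcal Lu+\partial_x(u\,Ku),\qquad\mathcal Lu:=-\frac12\partial_xu+\frac12\int\big(u(\cdot+z)-u\big)\dd\mu_\eta(z).
\]
The operator $\mathrm e^{t\mathcal L^*}$ is convolution with a translated compound Poisson distribution, and $K^*$ is also convolution with a probability measure. Hence $\phi(t):=\mathrm e^{(T-t)\mathcal L^*}\psi$ is smooth, has all derivatives in $L^2$, and satisfies $|\partial_x\phi|\le2a$. Testing the equation with $\phi$ and using Lemma~\ref{lem:L2}, we obtain
\[
\langle u(T),\psi\rangle=\langle u_0,\phi(0)\rangle-\int_0^T\!\!\int_\R u\,Ku\,\partial_x\phi\dd x\dd t\le\|u_0\|_2\|\phi(0)\|_2+a\|u_0\|_2^2 .
\]
Together with \eqref{eq:compare} and $a\le\alpha/4$, this gives $\|u_0\|_2\le4\|\phi(0)\|_2/\alpha$.

The Fourier multiplier of $\mathrm e^{T\mathcal L^*}$ has modulus $\exp\big(-\frac14\int(1-\cos z\xi)\dd\mu_\eta(z)\big)\le1$. At $\xi=1/h+\xi'$ with $\xi'$ fixed, this tends to $\mathrm e^{-\sigma N^2/4}$ as $\eta\to0$, by \eqref{eq:scaling} and dominated convergence. Plancherel's theorem now yields
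\[
\|\phi(0)\|_2\le ah\,\big\|\mathrm e^{T\mathcal L^*}\big(\zeta\,\mathrm e^{\mathrm ix/h}\big)\big\|_2=ah\big(\mathrm e^{-\sigma N^2/4}\|\zeta\|_2+o(1)\big).
\]
Fix $N$ so large that $4\alpha^{-1}\sqrt{|I|}\,\mathrm e^{-\sigma N^2/4}\|\zeta\|_2\le\|\zeta\|_1/(\pi(1+\alpha))$. Then \eqref{eq:localsize} gives
\[
\|q_{0,\eta}^*-q_0^*\|_{L^1(I)}\ge\|q_0^*-\tfrac12\|_{L^1(I)}-\sqrt{|I|}\,\|u_0\|_2\ge\frac{a\sqrt\eta}{N}\Big(\frac{\|\zeta\|_1}{\pi(1+\alpha)}+o(1)\Big).\qedhere
\]
\end{proof}

\section{Open problems}
A factor $\sqrt{\log(1/\eta)}$ separates Theorem~\ref{thm:optimizers}(1) from Theorem~\ref{thm:sharpcontrols}. Moreover, the target in the latter depends on $\eta$, so the controls may converge faster for a fixed piecewise smooth target.

For velocities that are not affine, we do not know what happens at the exceptional parameters in Theorem~\ref{thm:optimizers}. If $V$ is itself a control, \eqref{eq:subopt} still holds, but a rate for the optimal velocities would require a growth estimate for $J_0$ with respect to $V$.

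Tracking $q_\eta$ rather than $W_\eta$ is covered only for affine velocities or the exponential kernel. This restriction enters solely through Lemma~\ref{lem:L2}. It would also be of interest to extend Proposition~\ref{prop:distributed} to other kernels, and to determine the rates for fluxes with inflection points, where Lemma~\ref{lem:attainable} is not available.

\end{document}
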